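# From 3/5 to 2/3: Zero-Respecting Coordinate Methods under Coordinate-Wise $(H_0,H_1)$-Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider convex $(H_0,H_1)$-smooth minimization from initial distance $R$, and put $\kappa=H_1R^2$. Lobanov showed that, with no bound on the initial gap, the $H_1$-dependent part of the deterministic full-gradient complexity is $\kappa^{3/5}$. Classical coordinate acceleration suggests that $d\kappa^{3/5}$ partial derivatives should suffice even if smoothness holds only along coordinates.

We disprove this for zero-respecting methods, which move only coordinates where they have seen a nonzero derivative. Let $\kappa$ be large, $d\ge\kappa$ and $H_0\ge\varepsilon/R^2$, and let $\Delta_0\in[8\varepsilon,\infty]$ bound the initial gap. However it chooses coordinates, every such method needs
$$\Omega\big(d\min\{\sqrt{\kappa\log(\Delta_0/\varepsilon)},\ \kappa^{2/3}\}\big)$$
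queries to reach accuracy $\varepsilon$.

A new zero-respecting method, using function values and partial derivatives, attains this bound plus $d\sqrt{H_0R^2/\varepsilon}$, up to logarithms that do not involve $\Delta_0$. For sufficiently many blocks of sufficiently high dimension, the lower bound holds for all randomized block methods, with $d$ replaced by the number of blocks.

## 1 Introduction

Accelerated coordinate descent reaches the rate of the accelerated gradient method, at $d$ partial derivatives per gradient, while assuming smoothness only along the coordinate axes [2, 3]. The coordinate constant can be $d$ times smaller than the global one, which is the source of its advantage.

Lobanov [1] extended this principle to objectives whose curvature is at most $H_0+H_1(f(x)-f^*)$. Given a bound $\Delta_0$ on the initial gap, his coordinate method uses
$$O\big(d\sqrt{H_0R^2/\varepsilon}+d\sqrt\kappa\,\log(\Delta_0/\varepsilon)\big),\qquad \kappa:=H_1R^2,$$
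queries under the coordinate-wise assumption. This is $d$ times his full-gradient bound.

In this class the initial gap can be exponentially large, so the logarithm can be a polynomial factor. For full gradients, [1, Appendix F] removes it and identifies the optimal gap-free term $\kappa^{3/5}$. It also proves the lower bound $\Omega(d\kappa^{3/5})$ for uniformly sampled coordinates. This raises the question:

*Does coordinate-wise smoothness still suffice for $d$ times the full-gradient rate when the initial gap is unrestricted?*

For zero-respecting methods it does not. In dimension $d\ge\kappa$, the $H_1$-dependent complexity is $d\,\mathcal C$ up to logarithms, where
$$\mathcal C:=\min\Big\{\sqrt{\kappa\log(\Delta_0/\varepsilon)},\ \kappa^{2/3}\Big\}.\tag{1}$$
Thus the gap logarithm in [1] can be replaced by its square root, and the complexity saturates at exponent $2/3$.

## 2 Related Work and Main Contributions

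**Table 1.** The $H_1$-dependent number of coordinate queries.

| Reference | Bound | Smoothness | Methods |
|---|---|---|---|
| [1, Theorem 9] | $O(d\sqrt\kappa\log(\Delta_0/\varepsilon))$ | coordinate | fixed sampling |
| [1, Appendix F] | $O(d\kappa^{3/5})$ | global | $d$ queries per gradient |
| [1, Appendix F] with $dH_0,dH_1$ | $O(d^{8/5}\kappa^{3/5})$ | coordinate | $d$ queries per gradient |
| [1, Appendix F] | $\Omega(d\kappa^{3/5})$ | either | zero-respecting, uniform sampling |
| Theorem 3 | $\widetilde O(d\,\mathcal C)$ | coordinate | zero-respecting, uses values |
| Theorem 4 ($d\ge\kappa$) | $\Omega(d\,\mathcal C)$ | coordinate | all zero-respecting |

**Upper bounds.** Podlipnova et al. [4] accelerate block methods under a blockwise version of the assumption. Their bounds also contain the gap logarithm. So do the comparison-oracle bounds of [6], which asks whether the gap-free rate can be matched up to a factor $d$ under global smoothness. To our knowledge, Theorem 3 is the first gap-free bound that is nearly linear in $d$ under the coordinate-wise assumption.

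Our method uses normalized steps as in [1], segment search as in [10], and accelerated coordinate descent [2, 3]. Proximal steps and cuts are also combined in [5], for $(L_0,L_1)$-smooth sums. The new ingredient is Lemma 6, which controls all gradients at large function values through one random set of coordinates. It is related to low-$M^*$ estimates for coordinate subspaces [11, 12], and its covering step resembles the mistake-bound argument of [13].

**Lower bounds.** We use zero-chains [3, 7] and the randomly perturbed maximum of [1, Appendix F]. What is new is that each link of the chain is a group of coordinates, which cannot be lowered appreciably until half of it has been found. The block version also uses hidden random directions [8] and the norm term of [9].

## 3 Problem Setup

We minimize $f:\mathbb R^d\to\mathbb R$ from $x^0=0$ and write $F=f-f^*$. The method knows $H_0,H_1,R,\varepsilon>0$ and $\Delta_0\in[8\varepsilon,\infty]$. The value $\Delta_0=\infty$ means that the gap is unrestricted.

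**Assumption 1 (Convexity and initial data).** The function $f$ is convex and differentiable, has a minimizer $x^*$ with $\|x^*\|\le R$, and satisfies $F(0)\le\Delta_0$.

**Assumption 2 (Coordinate $(H_0,H_1)$-smoothness).** For every $x$ and every $u$ supported on one coordinate with $\|u\|\le 1/((2\sqrt3+\sqrt6)\sqrt{H_1})$,
$$f(x+u)\le f(x)+\langle\nabla f(x),u\rangle+(H_0+H_1F(x))\|u\|^2.\tag{2}$$

This is [1, Assumption 8] with equal constants. *Block smoothness* requires (2) for $u$ supported on one block, and *global smoothness* requires it in every direction, with the same radius.

A query $(x,i)$ returns $f(x)$ and $\nabla_if(x)$. Coordinate $i$ is *revealed* once such a query has returned a nonzero derivative. A method is *zero-respecting* if its query points and output are supported on revealed coordinates. The index $i$ may be chosen by any adaptive, randomized rule. This class contains all the coordinate algorithms of [1].

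## 4 An Accelerated Algorithm

Replacing $H_0$ by $\max\{H_0,\varepsilon H_1\}$ adds at most $\sqrt\kappa$ to $\sqrt{H_0R^2/\varepsilon}$. We may therefore assume $\bar\varepsilon:=H_1\varepsilon/H_0\le1$. Set
$$G(x)=1+\frac{H_1}{H_0}F\Big(\frac{x}{12\sqrt{H_1}}\Big),\quad \phi=\log G,\quad D=12\sqrt\kappa,\quad Z=d+D+\frac1{\bar\varepsilon},\quad \ell=\log Z.$$
Here and in Appendix A, $x^*$ denotes the rescaled minimizer. Thus $\|x^*\|\le D$, and the goal is $G\le1+\bar\varepsilon$. The method uses only differences of values, so it does not need $f^*$.

Fix points $x,z$ and a set $S$ of coordinates. For $v$ supported on $S$, let $y(v)$ approximately minimize $G$ on the segment $[x,z]+v$, as specified in Appendix A.2. Put
$$\Gamma(v)=G(y(v)),\qquad\gamma(v)=\nabla_SG(y(v)).$$
Call $v$ *$\lambda$-centered* if $\|\lambda\gamma(v)+v\|\le1/Z$. Such a point nearly minimizes $\lambda\Gamma(v)+\frac12\|v\|^2$. The routine Recenter of Appendix A.3 applies accelerated coordinate descent to this problem, with a guess $B$ for its condition number.

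**Algorithm 1: Path$(x,z,S,W)$.**

1. Set $v\gets0$. If $\gamma(0)=0$, return $y(0)$. Otherwise set $\lambda\gets1/(Z\|\gamma(0)\|)$.
2. For $B=1,4,16,\dots$, compute $a\gets\text{Recenter}(v,2\lambda,B)$ at a *cost* of $\sqrt B$, until $a$ is $2\lambda$-centered and $\|a-v\|\le4\sqrt B$. Then accept $v\gets a$, set $\lambda\gets2\lambda$, and repeat this step.
3. When the next call would bring the total cost above $W$, return $y(v)$.

Let $\rho=D^{1/3}$, $K=\lceil\rho^4\rceil$ and $L_*=(600\ell\rho)^2$. Let $C_2$ be a large absolute constant.

**Algorithm 2: Subsampled Path Method.**

1. Set $x\gets0$. If $\log(\Delta_0/\varepsilon)\le\kappa^{1/3}$, set $\bar L=\log(1+\Delta_0/\varepsilon)$ and skip Step 2. Otherwise set $\bar L=L_*$.
2. For each $L\in\{L_*,2L_*,4L_*,\dots\}$ with $L<D\sqrt d$, in decreasing order, run one *stage*:
   - Put each coordinate in $S$ independently with probability $p=L_*/L$. Abort if $|S|>30\ell pd$.
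   - Set $z\gets0$, $\theta=2L/K$ and $W=C_2\ell(1+\theta+\sqrt{L\theta})$.
   - Repeat $K$ times: compute $y\gets\text{Path}(x,z,S,W)$ and $g\gets\nabla G(y)$. If $g=0$, return $y$. Otherwise set $z\gets z-\rho g/\|g\|$, and set $x\gets y$ if $G(y)<G(x)$.
3. Return $\text{Path}\big(x,0,\{1,\dots,d\},\,C_2(\ell+\bar L+D\sqrt{\ell+\bar L}+D/\sqrt{\bar\varepsilon})\big)$.

**Theorem 3 (Coordinate complexity).** Suppose Assumptions 1 and 2 hold and $\kappa\ge1$. Algorithm 2 is zero-respecting. With probability at least $3/4$, its output is $\varepsilon$-optimal after undoing the rescaling. It uses
$$\boxed{N=\widetilde O\Big(d\sqrt{H_0R^2/\varepsilon}+d\,\mathcal C\Big)}$$
queries, where $\widetilde O$ hides a fixed power of $\log(d+\kappa+H_0R^2/\varepsilon)$.

**Proof sketch.** A stage lowers $\phi(x)$ from $2L$ to $L$. Each path either lowers $\phi$ by $\theta$ or ends at a supporting hyperplane that is far from $x^*$ when its normal is measured on $S$ alone. Lemma 6 converts this into Euclidean distance of order $\rho$. The normalized step then lowers $\|z-x^*\|^2$ by order $\rho^2$, which can happen only $O(D^2/\rho^2)$ times. Paths become longer as $L$ grows, but $S$ shrinks in proportion. Appendix A gives the proof.

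## 5 Lower Bounds for the $H_1$-Dependence

**Theorem 4 (Coordinate lower bound).** There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $H_0\ge\varepsilon/R^2$ and $d\ge\kappa$. For every randomized zero-respecting method making
$$\boxed{N\le c\,d\,\mathcal C}$$
queries, some $f$ satisfying Assumptions 1 and 2 has $F(x_{\rm out})\ge3\varepsilon$ with probability at least $3/4$.

At $H_0=\varepsilon/R^2$, Theorems 3 and 4 match up to logarithms. With an unrestricted gap they give $\widetilde\Theta(d\kappa^{2/3})$, whereas $O(d\kappa^{3/5})$ queries suffice under global smoothness.

For large blocks, the lower bound needs no restriction on the method.

**Theorem 5 (Block lower bound).** Let $\kappa\ge\kappa_0$, $H_0\ge\varepsilon/R^2$ and $n\ge\kappa/\mathcal C$. Split the variables into $n$ blocks whose dimension is sufficiently large in terms of $n$ and $\kappa$. A query returns $f(x)$ and one block gradient at an arbitrary point $x$. For every randomized method making at most $c\,n\,\mathcal C$ queries, some block-smooth $f$ satisfying Assumption 1 has $F(x_{\rm out})\ge3\varepsilon$ with probability at least $3/4$.

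**Proof sketch.** In [1], a link of the chain is one coordinate, and lowering it by a factor $e^k$ takes squared distance of order $k^2$. Coordinate-wise smoothness lets a group of $k$ coordinates achieve the same decrease at squared distance $O(k)$. The radius therefore accommodates $m\asymp\kappa/k$ links.

Consecutive links differ by a factor $e^{5/k}$. We need $m/k\lesssim k$ so that every link can be lowered fully, and $m/k\lesssim\log(\Delta_0/\varepsilon)$ to respect the gap bound. These constraints allow $m\asymp\mathcal C$. Appendix B gives both proofs.

## 6 Discussion and Future Work

For scalar coordinates, our lower bound covers only zero-respecting methods and $d\ge\kappa$. For large blocks it covers all methods, but we have no matching gap-free upper bound, because Lemma 6 counts scalar coordinate steps.

Algorithm 2 uses function values and queries $S$ more often than the other coordinates. It therefore does not address the question in [1] about uniform sampling under global smoothness. Theorem 4 does show that a $d\kappa^{3/5}$ guarantee for those methods must use more than the coordinate-wise model. Unequal constants $H_{1,i}$ are a further open case.

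## 7 Conclusion

For zero-respecting methods in high dimension, coordinate-wise and global $(H_0,H_1)$-smoothness have different gap-free exponents. Under the coordinate-wise assumption, the complexity grows with the square root of the gap logarithm until it reaches $d(H_1R^2)^{2/3}$, up to logarithms independent of the gap.

---

# Appendix

## A Missing Proofs: The Upper Bound

**Proof outline.** We first prove the sampling lemma. We then analyze the segment search, one call of Recenter, one path and one stage. Finally we add up the queries.

Throughout, $Z\ge14$ and $\ell>2$. Assumption 2 gives
$$G(x+te_i)\le G(x)+t\nabla_iG(x)+G(x)t^2/144\qquad(|t|\le2).$$
Taking $t=\pm2$ and using $G>0$ gives $|\nabla_iG|\le G$. Hence $\phi$ is $1$-Lipschitz in the $\ell_1$ norm, and $\phi(0)\le D\sqrt d\le Z^{3/2}$.

The point $x+u$ is a convex combination of the points $x\pm\|u\|_1e_i$. So for $\|u\|_1\le1$,
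$$\begin{aligned}G(x+u)&\le G(x)+\langle\nabla G(x),u\rangle+\tfrac12G(x)\|u\|_1^2,\\ \phi(x+u)&\le\phi(x)+\langle\nabla\phi(x),u\rangle+\tfrac12\|u\|_1^2,\end{aligned}\tag{3}$$
where the second line follows from the first by $\log(1+t)\le t$.

### A.1 One random set controls all gradients

**Lemma 6.** Let $L\ge2$, and let $S$ contain each coordinate independently with probability $p$. With probability at least $1-Z^{-2}$, every $y$ with $\phi(y)\ge L$ satisfies
$$\sqrt p\,\|g\|\le10\|g_S\|+\frac{54\ell}{\sqrt L}\langle g,y-x^*\rangle,\qquad g=\nabla G(y).\tag{4}$$

*Proof.* Put $h=\langle g,y-x^*\rangle\ge G(y)-1>0$ and $\bar g=Lg/(2h)$. If $\phi(x^*+u)\le L$, convexity gives $\langle g,x^*+u-y\rangle\le0$, that is, $\langle\bar g,u\rangle\le L/2$. Taking $u=\pm Le_i$ gives $\|\bar g\|_\infty\le1/2$.

*Covering.* Fix $t\in(0,1]$ and start from $u=0$. While some $i$ has $|\bar g_i-\nabla_i\phi(x^*+u)|>t$, add $\pm te_i$ to $u$, with the sign of this difference. By (3), each step raises
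$$\Theta(u)=\langle\bar g,u\rangle-\phi(x^*+u)$$
by at least $t^2/2$, starting from $\Theta(0)=0$.

The bound $\phi(x^*+u)\le L$ is preserved. Indeed, together with $\Theta(u)\ge0$ it gives $\phi(x^*+u)\le\langle\bar g,u\rangle\le L/2$, and one step raises $\phi$ by at most $1\le L/2$. Hence $\Theta\le L/2$ throughout, and the process stops within $L/t^2$ steps.

At the final $u$, the set $I=\{i:|\nabla_i\phi(x^*+u)|\ge2t\}$ satisfies
$$\{i:|\bar g_i|\ge3t\}\subseteq I\subseteq\{i:|\bar g_i|\ge t\}.$$
It belongs to a family of at most $(2d+1)^{L/t^2}\le Z^{2L/t^2}$ sets, and this family does not depend on $y$.

*Sampling.* For fixed $I$ we have $\mathbb Ee^{-|S\cap I|}\le e^{-p|I|/2}$, so
$$\Pr\big(|S\cap I|\le p|I|/2-5\ell L/t^2\big)\le Z^{-5L/t^2}.$$
Take a union bound over the families for $t=1,\frac12,\frac14,\dots$. With probability at least $1-Z^{-2}$, for all these $t$ and all $y$,
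$$p\,\#\{i:|\bar g_i|\ge3t\}\le2\,\#\{i\in S:|\bar g_i|\ge t\}+10\ell L/t^2.$$

Keep the values of $t$ down to the first one, $t_0$, that is at most $d^{-1/2}$. There are at most $2\ell$ of them. Entries of $\bar g$ smaller than $3t_0$ in absolute value contribute at most $9$ to $\|\bar g\|^2$. Every other entry has $3t\le|\bar g_i|<6t$ for a retained $t$. Since $\sum_{t\le|\bar g_i|}t^2\le\frac43\bar g_i^2$,
$$p\|\bar g\|^2\le9+36p\sum_tt^2\,\#\{i:|\bar g_i|\ge3t\}\le96\|\bar g_S\|^2+729\ell^2L.$$
Multiplying by $4h^2/L^2$ and taking square roots gives (4). ∎

### A.2 The segment search

Let $\eta=Z^{-C_1}$, where the large absolute constant $C_1$ is fixed in A.3. Define
$$\widehat G(v)=\min_{0\le t\le1}G(x+t(z-x)+v).$$
This function is convex, and its logarithm is $1$-Lipschitz in $\ell_1$.

Put $\Lambda=\max\{1,\|z-x\|_1\}$. Ternary search uses $O(\log(\Lambda/\eta))$ values to find $t\in[0,1]$ within $\eta^2/(2\Lambda^3)$ of a minimizer. Set $y(v)=x+t(z-x)+v$. Then $\widehat G(v)\ge(1-\eta^2/(2\Lambda^2))\Gamma(v)$.

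For $t'\in[0,1]$, apply (3) at $y(v)$ with displacement $\eta\Lambda^{-2}(t'-t)(z-x)$, which stays on the segment. Comparing with the preceding bound gives
$$(t'-t)\langle\nabla G(y(v)),z-x\rangle\ge-\eta\Gamma(v).\tag{5}$$
By convexity, for all $u,v$ supported on $S$,
$$\widehat G(u)\ge(1-\eta)\Gamma(v)+\langle\gamma(v),u-v\rangle.\tag{6}$$
In particular, $(1-\eta)\Gamma\le\widehat G\le\Gamma$.

Write
$$Q_\lambda(v)=\lambda\Gamma(v)+\tfrac12\|v\|^2,\qquad\widehat Q_\lambda(v)=\lambda\widehat G(v)+\tfrac12\|v\|^2,\qquad q_\lambda(v)=\lambda\gamma(v)+v.$$
Then (6) becomes
$$\widehat Q_\lambda(u)\ge Q_\lambda(v)+\langle q_\lambda(v),u-v\rangle+\tfrac12\|u-v\|^2-\eta\lambda\Gamma(v).\tag{7}$$
If $v$ is $\lambda$-centered, it follows that for every $u$,
$$\widehat Q_\lambda(u)\ge Q_\lambda(v)-\eta\lambda\Gamma(v)-\tfrac12Z^{-2}.\tag{8}$$

### A.3 Recentering

Let $s=|S|$, $M=64B$ and $\sigma=1/(s\sqrt M)$. We drop the subscript $\lambda$.

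The routine Recenter$(v,\lambda,B)$ starts from $a=c=v$. It performs $\lceil C_1\ell/\sigma\rceil$ of the following steps, each with a fresh uniform $i\in S$, and returns $a$:
$$u=\frac{a+\sigma c}{1+\sigma},\qquad u^+=u-\frac{q_i(u)}Me_i,\qquad c^+=\Pi\big((1-\sigma)c+\sigma u-\sigma s\,q_i(u)e_i\big).$$
Here $\Pi$ projects onto the ball of radius $2\sqrt B$ around $v$. The new point $a^+$ is whichever of $a,u^+$ has the smaller value of $Q$.

**Lemma 7.** Suppose $v$ is $(\lambda/2)$-centered, $w=\frac\lambda2\Gamma(v)$, and $1+w\le B\le Z^6$. Then the output $a$ satisfies $\|a-v\|\le4\sqrt B$, and it is $\lambda$-centered with probability at least $1-Z^{25-C_1}$.

*Proof.* *Curvature along the run.* Let $v^\circ$ minimize $\widehat Q$. Applying (8) with parameter $\lambda/2$ gives, for every $v'$,
$$\widehat Q(v')\ge Q(v)-2B+\tfrac\lambda2\widehat G(v').$$
So any $v'$ with $\widehat Q(v')\le Q(v)$ has $\lambda\widehat G(v')\le4B$. By strong convexity it also has $\|v'-v^\circ\|\le2\sqrt B$. This applies to $v$, to $v^\circ$ and to every iterate $a$. Hence $v^\circ$ lies in the projection ball, and $\|a-v\|$, $\|u-v\|$ and $\|c-v^\circ\|$ are all at most $4\sqrt B$.

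The point $u$ is within $\ell_1$-distance $4\sigma\sqrt{sB}\le\frac12$ of $(a+\sigma v^\circ)/(1+\sigma)$, where $\lambda\widehat G\le4B$ by convexity. Thus $\lambda\Gamma(u)\le8B$. Centeredness gives $|v_i|\le w+1\le B$, so $|q_i(u)|\le8B+B+4\sqrt B\le M$. The step to $u^+$ therefore has length at most one. By (3) and the Lipschitz bound,
$$\widehat Q(u^+)\le Q(u)-\frac{q_i(u)^2}{2M},\qquad Q(u^+)\le\widehat Q(u^+)+\eta M.\tag{9}$$
The same reasoning applies at $a$ in place of $u$, and gives $q_i(a)^2\le2M(Q(a)-\widehat Q(v^\circ))$.

*Contraction.* Let
$$\mathcal E=Q(a)-\widehat Q(v^\circ)+\tfrac12\|c-v^\circ\|^2,$$
which is at most $4B$ initially. We use nonexpansiveness of $\Pi$, convexity of the squared norm, and $\sigma(c-u)=u-a$. With $q=q(u)$, they give
$$\mathbb E\tfrac12\|c^+-v^\circ\|^2\le\tfrac{1-\sigma}2\|c-v^\circ\|^2+\tfrac\sigma2\|u-v^\circ\|^2-\sigma\langle q,u-v^\circ\rangle-(1-\sigma)\langle q,u-a\rangle+\frac{\|q\|^2}{2sM}.$$
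By (7) and (9),
$$\begin{aligned}\langle q,u-v^\circ\rangle&\ge Q(u)-\widehat Q(v^\circ)+\tfrac12\|u-v^\circ\|^2-\eta M,\\ \langle q,u-a\rangle&\ge Q(u)-Q(a)-\eta M,\\ \mathbb E\,Q(a^+)&\le Q(u)-\frac{\|q\|^2}{2sM}+\eta M.\end{aligned}$$
Combining these yields $\mathbb E\,\mathcal E^+\le(1-\sigma)\mathcal E+2\eta M$. At the end of the run,
$$\mathbb E\|q(a)\|^2\le2sM\,(4B+2M/\sigma)\,Z^{-C_1}\le Z^{23-C_1}.$$
Markov's inequality finishes the proof. ∎

Every call costs at least one. So Algorithm 2 makes at most $Z^{O(1)}$ calls, with an exponent independent of $C_1$. Fix $C_1$ so large that, with probability at least $0.9$, every call satisfying the hypotheses of Lemma 7 is accepted. We work on this event from now on.

### A.4 The cost of a path

Let $v_0=0,v_1,\dots$ be the accepted points, with $\lambda_j=2^j\lambda_0$. Put $w_j=\lambda_j\Gamma(v_j)$ and $E_j=Q_{\lambda_j}(v_j)$. If $4(1+w_j)\le Z^6$, then passing from $v_j$ to $v_{j+1}$ costs at most $4\sqrt{1+w_j}$.

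Applying (8) at $v_j$ with $u=v_{j+1}$ gives
$$E_{j+1}-\tfrac12w_{j+1}\ge E_j-\eta w_j-\tfrac12Z^{-2}.$$
Summing, with $E_0=w_0$, gives $\sum_{j\le J}w_j\le4E_J+J$. Suppose $J,E_J\le Z^4$. By Cauchy–Schwarz, the total cost needed to reach $v_{J+1}$ is then at most
$$6(J+1)+8\sqrt{(J+1)E_J}.\tag{10}$$
Also $\|\gamma(0)\|\le\sqrt d\,\Gamma(0)\le2\sqrt d\,G(x)$, so
$$2^J=\lambda_JZ\|\gamma(0)\|\le\lambda_JZ^2G(x).\tag{11}$$

**Lemma 8.** In Step 2 of Algorithm 2, each path returns a point $y=y(v)$ for which either $\phi(y)<\phi(x)-\theta$ or
$$\Gamma(v)+\lambda\|\gamma(v)\|^2\ge2\sqrt L\,\|\gamma(v)\|.\tag{12}$$

*Proof.* If $\gamma(0)=0$, then $v=0$ is centered for every $\lambda$ and (12) holds. Otherwise, suppose both alternatives fail at the last accepted point $v_J$.

Put $r=2\sqrt L$ and $b=\lambda_J\|\gamma(v_J)\|$. Failure of (12) means $w_J+b^2<rb$. Thus $0<b<r$, and since $\|v_J\|\le b+1/Z$, we get $E_J\le rb+1$.

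Apply (6) with $u=0$, and use $\widehat G(0)\le G(x)\le e^\theta\Gamma(v_J)$. This gives
$$b^2-b/Z\le w_J(e^\theta-1+\eta)\le rb(e^\theta-1+\eta).$$
For $\theta\le1$ it follows that $rb\le3+2r^2\theta$, because $L\le Z^{3/2}$. For $\theta>1$ we use $rb\le r^2$. In both cases
$$E_J\le4+8L\min\{1,\theta\}.$$

By (11), $2^J\le4LZ^2e^\theta$. Hence $J=O(\ell+\theta)$, and $J,E_J\le Z^4$. The bound (10) is then $O(\ell+\theta+\sqrt{\ell L\theta})$, which is at most $W$ for large $C_2$. So $v_{J+1}$ would have been accepted, a contradiction. ∎

### A.5 One stage

Suppose a stage begins with $\phi(x)\le2L$ and that its set $S$ satisfies Lemma 6. We show that it ends with $\phi(x)\le L$.

Assume not. Then every $y$ in the stage has $\phi(y)>L$. Moreover, fewer than $L/\theta=K/2$ rounds lower $\phi(x)$ by more than $\theta$. By Lemma 8, at least half of the rounds satisfy (12).

In any round, put
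$$h=\langle g,y-x^*\rangle+\lambda\|\gamma\|^2\ge\tfrac12\Gamma+\lambda\|\gamma\|^2,$$
where $\gamma=g_S$ and we used $\langle g,y-x^*\rangle\ge\Gamma-1$. We have $z-y=(1-t)(z-x)-v$. So (5) with $t'=1$, together with centeredness, gives
$$\langle g,z-x^*\rangle\ge h-\eta\Gamma-\|\gamma\|/Z\ge h/2-\|g\|.$$

If (12) holds, then $h\ge\sqrt L\|g_S\|$, and (4) gives $\sqrt{pL}\,\|g\|\le60\ell h$. Since $pL=L_*$, this means $h\ge10\rho\|g\|$.

Thus $\langle g/\|g\|,z-x^*\rangle$ is at least $4\rho$ in rounds satisfying (12), and at least $-\rho$ in every round. The corresponding changes in $\|z-x^*\|^2$ are at most $-7\rho^2$ and $3\rho^2$. The total change is at most $-2\rho^2K\le-2D^2$. This is impossible, since the initial value is at most $D^2$.

### A.6 Proof of Theorem 3

There are at most $3\ell$ stages. By Markov's inequality, the probability of aborting is at most $0.1$. Lemma 6 fails in some stage with probability at most $3\ell Z^{-2}<0.05$. Including the event from A.3, all required events hold with probability at least $3/4$.

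On these events, Step 3 starts with $\phi(x)\le\bar L$. If Step 2 was run, this follows from A.5 and $\phi(0)\le D\sqrt d$. If it was skipped, it follows from $G(0)\le1+\Delta_0/\varepsilon$.

*Accuracy.* In Step 3, $\gamma(0)=0$ would make $y(0)$ a minimizer. Otherwise, use $\widehat G(x^*)=1$, which holds because $z=0$. Applying (8) with $u=x^*$ gives
$$(1-\eta)E_j\le\lambda_j+D^2.$$
Since $\eta\le\bar\varepsilon/4$, every accepted point with $\lambda_j\ge2D^2/\bar\varepsilon$ has $\Gamma(v_j)\le1+\bar\varepsilon$. We check that the budget reaches such a point.

- While $\lambda_j\le D^2$, we have $E_j\le4D^2$. By (11) and $\phi(x)\le\min\{\bar L,Z^{3/2}\}$, we also have $j=O(\ell+\bar L)$ and $j\le Z^4$. By (10), these steps cost $O(\ell+\bar L+D\sqrt{\ell+\bar L})$.
- While $D^2<\lambda_j<2D^2/\bar\varepsilon$, we have $w_j\le4\lambda_j$. These costs are bounded by a geometric sum of size $O(D/\sqrt{\bar\varepsilon})$.

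*Queries.* We always have $\|z\|\le K\rho$, and each path has $\|v\|\le4W$. So $\|z-x\|_1\le Z^{O(1)}$, and each segment search takes $O(\ell)$ queries. A path therefore uses $\widetilde O(1+|S|W)$ queries.

In Step 2, $K\ge\rho^4$ and $L_*=\widetilde O(\rho^2)$, so
$$pW\le C_2\ell\big(1+2L_*/K+L_*\sqrt{2/K}\big)=\widetilde O(1).$$
Each round, including its full gradient, thus uses $\widetilde O(d)$ queries. Step 2 uses $\widetilde O(dK)=\widetilde O(d\kappa^{2/3})$ in total, and it runs only when $\mathcal C=\kappa^{2/3}$.

For either choice of $\bar L$, Step 3 uses $\widetilde O(d\,\mathcal C+d\sqrt{H_0R^2/\varepsilon})$ queries. Finally, no update enlarges a support except through an observed nonzero derivative, so the method is zero-respecting. ∎

## B Proof of the Lower Bounds

**Proof outline.** We construct one link, assemble the chain, and verify its smoothness. We then show that later links stay hidden, and count queries in the two models. Notation is local to this appendix, and $\kappa$ is sufficiently large throughout.

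Set
$$L=\min\{\log(\Delta_0/\varepsilon),\kappa^{1/3}\},\qquad k=\big\lceil\sqrt{\kappa/L}\big\rceil=\lceil\kappa/\mathcal C\rceil,\qquad m=\lfloor10^{-4}\kappa/k\rfloor.$$
Then $m=\Theta(\mathcal C)$, $\kappa\le k^3$, and $m/k\le10^{-4}L\le10^{-4}k$. Fix an integer $n\ge k$.

### B.1 One link

For $\xi\in\mathbb R^n$ with mean $\bar\xi$, define the smooth, convex, permutation-invariant function
$$T(\xi)=k(1-\bar\xi)+\frac kn\sum_{l=1}^n\sqrt{(\xi_l-\bar\xi)^2+\bar\xi^{\,2}/4+k^{-2}}.$$

**Lemma 9.**

1. $T(0)=k+1$ and $T(4,\dots,4)\le1-k$.
2. If at least $n/2$ entries of $\xi$ vanish, then $T(\xi)\ge k$.
3. $|\partial_iT|\le4k/n$ and $\partial_{ii}T\le(4k/n)\max\{1,T\}$.

*Proof.* Part 1 follows by substitution.

For Part 2, the deviations $\xi_l-\bar\xi$ sum to zero. Those at the vanishing entries have a sum of absolute value at least $n|\bar\xi|/2$. Hence $\sum_l|\xi_l-\bar\xi|\ge n|\bar\xi|$, and $T\ge k(1-\bar\xi+|\bar\xi|)\ge k$.

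For Part 3, summand $l$ is the norm of an affine map. The derivative of this map along $e_i$ has norm at most $1$ for $l=i$, and equal to $\sqrt5/(2n)$ otherwise. This gives the first bound. It also gives
$$\partial_{ii}T\le\frac{2k}n\min\{k,2/|\bar\xi|\}.$$
If $\bar\xi\ge1$, this is at most $4k/n$. If $\bar\xi\le1$, then $T\ge k(1-\bar\xi+|\bar\xi|/2)\ge k/2$, so it is at most $4kT/n$. ∎

### B.2 The instance

Let $v_{ji}$, for $j\le m$ and $i\le n$, be orthonormal vectors, and let $0\le\omega\le(mn)^{-2}$. Put
$$\xi_j(x)=(\langle v_{ji},x\rangle)_{i\le n},\qquad\nu(x)=\sqrt{1+\|x\|^2},\qquad t_j(x)=T(\xi_j(x))+(m-j+1)\omega\nu(x).$$
Let $\chi(t)=e^t$ for $t\le0$ and $\chi(t)=1+t$ for $t>0$. Let $U_1,\dots,U_m$ be independent and uniform on $[0,1]$. Define
$$a_j=\frac{4\kappa}ke^{5(m-j)/k},\qquad\Psi(t)=\mathbb E\max\Big\{1,\max_{j\le m}a_j\chi(t_j+U_j)\Big\},\qquad\Phi(x)=\Psi(t(x)),$$
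and
$$f(x)=\frac\varepsilon\kappa\big(\Phi(\alpha x)-1\big),\qquad\alpha=\frac1{20}\sqrt{H_1n/k}.$$
Since $\Psi$ is convex and nondecreasing, $f$ is convex. It is also nonnegative.

*Minimizer.* At $x=4\sum_{j,i}v_{ji}$, Lemma 9 gives $t_j\le2-k$ for all $j$. Also $a_1\le4k^2e^{k/2000}\le e^{k-3}$. So every branch is at most one there, and $f^*=0$. The corresponding minimizer of $f$ has squared norm
$$16mn/\alpha^2=6400mk/H_1\le R^2.$$

*Initial gap.* We have $\Phi(0)\le a_1(k+4)$. So $F(0)\le5\varepsilon e^{L/2000}\le\Delta_0$, using $\Delta_0\ge8\varepsilon$.

### B.3 Smoothness

**Lemma 10.** The function $\Phi$ is differentiable. Fix $i$, and let $u$ be orthogonal to every $v_{jl}$ with $l\ne i$. If $\|u\|\le\frac1{20}\sqrt{n/k}$, then
$$\Phi(x+u)\le\Phi(x)+\langle\nabla\Phi(x),u\rangle+400\,\frac kn\,\Phi(x)\|u\|^2.$$

*Proof.* *One argument of $\Psi$.* Let $Y$ be the maximum of all branches other than $j$, including the constant one. Integrating out $U_j$ gives
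$$\partial_j\Psi(t)=\mathbb E\big[\max\{Y,a_j\chi(t_j+1)\}-\max\{Y,a_j\chi(t_j)\}\big].$$
A convex function whose partial derivatives all exist is differentiable. So $\Psi$ and $\Phi$ are differentiable.

Put $\pi_j=a_j\chi'(t_j)$. Since $\chi'(t+s)\le e^{|s|}\chi'(t)$, we have $0\le\partial_j\Psi\le e\pi_j$. For the same reason, $s\mapsto\partial_j\Psi(t+se_j)$ is $e^3\pi_j$-Lipschitz on $[-2,2]$, being a difference of two nondecreasing functions with that constant.

*Several arguments.* If all entries of $\tau$ have the same sign, then
$$\Psi(t+\tau)-\Psi(t)\le\sum_j\big[\Psi(t+\tau_je_j)-\Psi(t)\big].$$
This holds for each realization of $U$:

- If $\tau\ge0$, all terms on the right are nonnegative, and the term of a new maximizer equals the left side.
- If $\tau\le0$, only the term of an old maximizer can be nonzero, and it is at least the left side.

If the maximizer in question is the constant branch, both sides vanish.

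For general $\tau$, write $t+\tau$ as the midpoint of $t+2\tau_+$ and $t-2\tau_-$. Convexity then gives, for $\|\tau\|_\infty\le1$,
$$\Psi(t+\tau)\le\Psi(t)+\sum_j\big(\tau_j\partial_j\Psi(t)+e^3\pi_j\tau_j^2\big).\tag{13}$$

*Composition.* Take $t=t(x)$, $\tau=t(x+u)-t(x)$ and $s_j=\langle v_{ji},u\rangle$. By Lemma 9,
$$|\tau_j|\le\tfrac{4k}n|s_j|+m\omega\|u\|\le1,\qquad\tau_j^2\le18\tfrac kns_j^2+9m^2\omega^2\|u\|^2.$$
Along the segment from $x$ to $x+u$ we have $\max\{1,T(\xi_j)\}\le2\max\{1,t_j\}$. Taylor's formula therefore gives
$$\tau_j\le\langle\nabla t_j(x),u\rangle+\tfrac{4k}n\max\{1,t_j\}s_j^2+\tfrac12m\omega\|u\|^2.$$

Finally, $\pi_j\max\{1,t_j\}\le a_j\chi(t_j)\le\Phi(x)$ and $\sum_js_j^2\le\|u\|^2$. Substituting in (13) bounds the remainder by
$$\Big((4e+18e^3)\frac kn+\frac e2m^2\omega+9e^3m^3\omega^2\Big)\Phi(x)\|u\|^2.$$
Here $4e+18e^3<373$, and the terms involving $\omega$ sum to at most $k/n$. ∎

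After rescaling, Lemma 10 covers steps of length up to $1/\sqrt{H_1}$. Its coefficient becomes
$$\frac\varepsilon\kappa H_1\Phi=\frac\varepsilon{R^2}+H_1F\le H_0+H_1F.$$
Thus (2) holds in these directions.

### B.4 Later links are hidden

**Lemma 11.** Suppose that at least $n/2$ entries of $\xi_j(x)$, and all entries of $\xi_l(x)$ for $l>j$, are at most $\omega\nu(x)/(8k)$ in absolute value. Then $\Phi(x)\ge4\kappa$, so $F(x/\alpha)\ge3\varepsilon$. Moreover, deleting the branches $l>j$ does not change $\Phi$ near $x$.

*Proof.* Put $X=(m-j+\frac12)\omega\nu(x)$. The function $T$ is $4k$-Lipschitz in the maximum norm. So Lemma 9 gives $t_j\ge k+X$, and $t_l\le k+1+X$ for $l>j$.

For every $U$, branch $j$ is at least $a_j(k+1+X)\ge4\kappa$. Each later branch is at most $a_{j+1}(k+3+X)$. Since $a_j\ge(1+5/k)a_{j+1}$, branch $j$ exceeds all later branches by a positive margin independent of $U$. ∎

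### B.5 Proof of Theorem 4

Take $n=k$ and $\omega=0$. Let the $v_{ji}$ be distinct coordinate vectors chosen uniformly at random, which is possible because $mk\le d/2$. By B.2 and B.3, Assumptions 1 and 2 hold. Let $I_j$ be the set of coordinates of link $j$.

Fix the method's random seed, and extend its run by dummy queries at the origin. Phase $j$ starts when phase $j-1$ ends. It ends once $\lceil k/2\rceil$ distinct members of $I_j$ have been queried during it.

We claim that during phase $j$, every revealed coordinate lies in $I_1\cup\dots\cup I_{j-1}$ or is a member of $I_j$ queried in this phase. If this holds before a query, then Lemma 11 applies at the rescaled query point. Derivatives outside $I_1\cup\dots\cup I_j$ therefore vanish, and the claim follows by induction.

Because $T$ is permutation-invariant, the answers in phase $j$ depend only on $I_1,\dots,I_{j-1}$ and on which queried coordinates belong to $I_j$. In particular, the history before phase $j$ is a function of $I_1,\dots,I_{j-1}$.

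Conditional on these sets, $I_j$ is a uniform $k$-subset of at least $d/2$ coordinates, and the method learns about it only through membership tests. The first $\lfloor d/8\rfloor$ queries of the phase therefore find at most $k/4$ members in expectation. By Markov's inequality, the phase lasts more than $d/8$ queries with conditional probability at least $1/2$. Call such a phase long, and also count a phase that never starts as long.

By the Azuma–Hoeffding inequality, at least $m/4$ phases are long with probability at least $1-e^{-m/8}\ge3/4$. In that case $dm/32$ queries do not complete phase $m$, and Lemma 11 gives $F(x_{\rm out})\ge3\varepsilon$. Averaging over the seed and the sets yields one fixed instance. Since $m=\Theta(\mathcal C)$, the theorem follows. ∎

### B.6 Proof of Theorem 5

Take $\omega=(mn)^{-2}$. In block $i$, fix $m$ orthogonal subspaces of dimension $b$. Draw $v_{ji}$ uniformly from the unit sphere of the $j$-th subspace, independently for all $j,i$. By B.2 and B.3, $f$ satisfies Assumption 1 and is block-smooth.

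Fix the seed of a method making fewer than $mn/2$ queries, and treat its output as one more query. Phase $j$ now ends once $\lceil n/2\rceil$ distinct blocks have been queried during it. So the output falls in some phase $j\le m$.

Run the method against the following auxiliary oracle. At a query $(x,i)$ in phase $j$, it discloses the inner products of $x$ with all hidden vectors, together with the vectors $v_{1i},\dots,v_{ji}$. It answers with the value and block gradient of $f$ with the branches $l>j$ deleted. This answer is determined by the disclosed data.

Fix one hidden vector $v$ and condition on the others. Consider the query points up to and including the one at which $v$ is disclosed, or all of them if it never is. There are at most $mn$, and each depends on $v$ only through its inner products with the earlier ones.

Project these points onto the $b$-dimensional subspace from which $v$ was drawn, and let $P$ be the projection onto their span. By Gram–Schmidt and rotation invariance, the successive new components of $v$ are distributed as its first coordinates in a fixed basis. Hence $\mathbb E\|Pv\|^2\le mn/b$.

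Take $b\ge4(mn)^2(8k/\omega)^2$. By Markov's inequality and a union bound, with probability at least $3/4$ we have $\|Pv\|\le\omega/(8k)$ for all $mn$ hidden vectors.

Before any query of phase $j$, at least $n/2$ vectors of link $j$ and all vectors of later links are undisclosed. On the event just described, Lemma 11 therefore applies at every rescaled query point. The auxiliary answers then equal the true ones, and $F(x_{\rm out})\ge3\varepsilon$. Averaging gives one fixed instance, and $mn/2=\Theta(n\,\mathcal C)$. ∎
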